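# Wavelet estimation of log-variance derivatives under an unknown error law: the minimax risk up to logarithmic factors

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the heteroscedastic model $Y=f(X)U+g(X)$ with known mean and uniform design, the accuracy with which derivatives of $\ln r$, $r=f^2$, can be estimated depends on the law of $U$ and on what is known about it. This paper characterizes the minimax $L^{\tilde p}$ risk for an arbitrary class of symmetric error laws with bounded $\mathrm E|\ln U^2|$. The function $\ln r$ is bounded and lies within a distance $\tau$ of a wavelet space, where $\tau$ is at least a power of $1/n$. The risk is determined by the Hellinger modulus of the Bayes predictive law under the least favourable prior on the class. The upper and lower bounds differ only by logarithmic factors in the sample size and in $\tau$. For $B^\beta_{\infty,\infty}$ balls, a criterion of the same kind holds when the errors may be perturbed at the scale of the target accuracy. For bounded unimodal densities of $\ln U^2$, explicit rates follow without such a perturbation. In particular, on a fixed wavelet space, $n$ observations with an unknown law of this kind are worth $n^{5/6}$ observations with a known law, in the worst case and up to logarithms.

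**Keywords:** wavelet estimation; derivative function; heteroscedastic model; unknown error distribution; Hellinger modulus

**Mathematics Subject Classification:** 62G08, 62C20, 62G20, 42C40

## 1. Introduction

Suppose that $n$ independent pairs $(X_i,Y_i)$ are observed from the model

$$Y_i=f(X_i)U_i+g(X_i),\qquad i=1,\dots,n. \tag{1.1}$$

The mean $g$ is known, the variance function $r=f^2$ is positive and unknown on $[0,1]$, and $U_i$ is independent of $X_i$. The law of $U_i$ is only known to belong to a given class. With $Z_i=\ln (Y_i-g(X_i))^2$ and $\xi_i=\ln U_i^2$, the model reads

$$Z_i=\ln r(X_i)+\xi_i. \tag{1.2}$$

The derivatives of $\ln r$ are identifiable without any normalization of $U$. The question studied here is how accurately they can be estimated, as a function of the class of error laws.

Kou and Zhang [1] constructed wavelet estimators of $r^{(m)}$ in (1.1) under a moment condition on $U$. Their rate is $n^{-s/(2s+2m+1)}$ when $r^{(m)}$ has Hölder smoothness $s$. A related model is treated by Chesneau et al. [2], and the effect of an unknown mean by Wang et al. [3], Shen et al. [4] and Aronow and Lopatto [5]. The rate in [1] is the one for Gaussian errors, and other laws allow much faster rates. For a known law, these are governed by the Hellinger distance between the law and its translates; see Le Cam [6], Birgé [7] and Meister and Reiß [8].

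For an unknown law there are two classical answers. Stein [9], Stone [10] and Bickel [11] showed that, asymptotically, nothing is lost at a fixed law with finite Fisher information, and Klaassen [12] tied such results to the possibility of estimating the score. On convex classes, a single least favourable law or pair of laws decides the problem (Huber [13], Donoho and Liu [14]). Outside these cases the results depend on particular structure. Jirak et al. [15] treat one-sided errors, and Baraud et al. [16] select among families of error densities. Gupta et al. [17] attain a smoothed Fisher information, and Kao et al. [18] exploit the endpoints of the support. In the location model, Compton and Valiant [19] proved that the known-law Hellinger benchmark is nearly attainable for centred mixtures of symmetric log-concave laws, but not for all symmetric unimodal laws. Compton and Schramm [20] study this benchmark in linear regression. To our knowledge, no earlier result says what replaces the benchmark for a general class.

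This paper identifies the replacement. One puts a prior on the class, computes the Hellinger modulus of the predictive law of a new error given $n$ earlier errors, and minimizes over priors. When $\ln r$ is close to a wavelet space, this quantity determines the minimax risk, up to logarithmic factors in the sample size and in the approximation error. The class is arbitrary, apart from the symmetry of $U$ and a bound on $\mathrm E|\xi|$. It need not be convex, its laws need not have densities, and they need not be consistently estimable in Hellinger distance. Since the law of $\xi$ is otherwise unrestricted, the result also covers ordinary regression with independent errors. In Section 3 the modulus is evaluated for unimodal laws.

We first fix the wavelet notation. Let $\phi$ be a Daubechies scaling function supported on $[0,T]$, and smoother than every order of smoothness used below. Let $V_j$ consist of the restrictions to $[0,1]$ of linear combinations of $\phi(2^jx-k)$, $k\in\mathbb Z$. This space contains the constants and has dimension of order $2^j$. Its restriction to a dyadic interval of length at most $2^{-j}$ has dimension at most $T$.

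Write $\operatorname{osc}_Iu=\sup_Iu-\inf_Iu$ and $\operatorname{osc}=\operatorname{osc}_{[0,1]}$. The symbols $\lesssim$, $\gtrsim$ and $\sim$ hide constants that depend only on $\phi$ and on the fixed parameters $m,M,R,\alpha,s,\gamma$ introduced below.

**Lemma 1.1.** *(i) If $u\in V_j$, $1\le k\le m$, and $I$ is a dyadic interval of length $2^{-j-i}$, $i\ge0$, then $\sup_I|u^{(k)}|\le C_i|I|^{-k}\operatorname{osc}_Iu$.*

*(ii) If $\beta>m$ and $\|u\|_{B^\beta_{\infty,\infty}}\lesssim1$, then $\inf_{v\in V_j}\|u-v\|_\infty\lesssim2^{-j\beta}$ and $\|u^{(m)}\|_\infty\lesssim(\operatorname{osc}u)^{1-m/\beta}$.*

Part (i) holds because the rescaled restrictions lie in one of $2^i$ fixed finite-dimensional spaces, on which the oscillation is a norm modulo constants. Part (ii) consists of the standard approximation and interpolation inequalities; see Härdle et al. [21].

By (i) with $i=0$, there is a constant $i_0$ such that

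$$\operatorname{osc}_Iu\le\tfrac14\operatorname{osc}u\qquad(u\in V_j) \tag{1.3}$$

for all dyadic intervals $I$ of length $2^{-j-i_0}$. These intervals are called *cells*.

Next we define the modulus. Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, let $S_tF$ be the law $F$ translated by $t$, and put

$$\omega(F,\varepsilon)=\sup_{|t|\le\varepsilon}H^2(F,S_tF).$$

Draw $F$ from a finitely supported prior $\Pi$ on a class $\mathcal F$, and then draw $\xi_1,\dots,\xi_n$ independently from $F$. The predictive law is $\bar F_n=\mathrm E[F\mid\xi_1,\dots,\xi_n]$. The *predictive modulus* of the class is

$$\omega_n(\mathcal F,\varepsilon)=\inf_\Pi\mathrm E\,\omega(\bar F_n,\varepsilon). \tag{1.4}$$

**Lemma 1.2.** *(i) $\omega(F,k\varepsilon)\le k^2\omega(F,\varepsilon)$ for integers $k\ge1$.*

*(ii) $\omega_n(\mathcal F,\varepsilon)$ is nondecreasing in $n$ and in $\varepsilon$. It is at most $\inf_{F\in\mathcal F}\omega(F,\varepsilon)$, with equality if $\mathcal F$ is convex.*

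*(iii) If two random laws satisfy $\|F-F'\|_1\le\kappa$, then $|\mathrm E\,\omega(\bar F_n,\varepsilon)-\mathrm E\,\omega(\bar F'_n,\varepsilon)|\lesssim\sqrt{n\kappa}$.*

*Proof.* Part (i) is the triangle inequality. Part (ii) holds because $\omega$ is convex in $F$ and $\bar F_n$ is a martingale with values in the convex hull of $\mathcal F$. In (iii), the joint laws of $n+1$ observations are within $(n+1)\kappa$ in $L^1$. Hence the two predictive laws are within $(2n+1)\kappa$ on average. It remains to use $|\omega(P,\varepsilon)-\omega(Q,\varepsilon)|\le6\|P-Q\|_1^{1/2}$ and $\omega\le2$. □

## 2. Wavelet estimator and main theorem

Fix an integer $m\ge1$ and constants $M,R\ge1$ and $\alpha>0$. The assumptions are as follows.

**A1:** The mean $g$ is known, and $X$ is uniform on $[0,1]$.

**A2:** $U$ is symmetric, and the law $F$ of $\xi=\ln U^2$ belongs to a nonempty class $\mathcal F$ on which $\mathrm E|\xi|\le M$.

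**A3:** $\ln r=\theta+\zeta$, where $\theta\in V_j$, $2^j\ge2T$, $\|\theta\|_\infty\le R$, and $\zeta$ is measurable with $|\zeta|\le\tau\le1$.

The target is $\theta^{(m)}$, and $\zeta$ is the approximation error of the wavelet space. The class $\mathcal F$ and the numbers $j,\tau$ may depend on $n$. Symmetry is used only in lower bounds, where it makes the sign of $Y-g(X)$ uninformative.

Let $\mathcal F_\tau$ be the class of convolutions $F*G$, where $F\in\mathcal F$ and $G$ is a law on $[-\tau,\tau]$. Define

$$\varepsilon_n(\mathcal F,\tau)=\inf\{\varepsilon\in[\tau,1]:\ n\,\omega_n(\mathcal F_\tau,\varepsilon)\ge2^j\},\qquad\inf\emptyset=1. \tag{2.1}$$

To construct the estimator, suppose that $\tau\ge n^{-\alpha}$ and put

$$\ell=\lceil\ln n\rceil,\qquad n_0=\lfloor n/\ell^{10}\rfloor,\qquad\lambda=2^j/n,\qquad\delta_0=\ell^4\tau.$$

Let $W$ be standard normal. For a scale $\delta>0$ and a measurable $h:\mathbb R\to[-1,1]$, define

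$$a_h(z)=\mathrm Eh(z+\delta W),\qquad b_h(z)=\mathrm Eh^2(z+\delta W),\qquad d_h=\delta a_h'-b_h. \tag{2.2}$$

The function $d_h$ is a smoothed score matching criterion (Hyvärinen [22]). Since $\delta a_h'(z)=\mathrm E[Wh(z+\delta W)]$, the Cauchy–Schwarz inequality gives

$$a_h^2\le b_h\le1,\qquad d_h\le\sqrt{b_h},\qquad d_h^2\le4b_h. \tag{2.3}$$

When $\varepsilon_{n_0}(\mathcal F,\ell^6\tau)<1$, Lemma 4.2 supplies $O(\ell)$ scales $\delta$. For each of them it gives a rule that turns a vector $y\in\mathbb R^{n_0}$ into a function $h_\delta(\cdot\,;y)$. Otherwise no rule is used. Split the sample into three parts of size $n'=\lfloor n/3\rfloor$.

*Step 1: candidate scores.* Let $\mathcal N$ be a minimal $\tau$-net, in the uniform norm, of $\{\vartheta\in V_j:\|\vartheta\|_\infty\le R\}$. Let $\Gamma$ be the grid of step $\delta_0n^{-3}$ in $[-n^3,n^3]$. For each $\vartheta\in\mathcal N$, round the residuals $Z_i-\vartheta(X_i)$ of the first part to the nearest point of $\Gamma$. Form $\ell^2$ disjoint batches, each consisting of $n_0$ pairs of rounded residuals.

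From each batch generate $\lceil e^{\ell^3}\rceil$ vectors $y$, with all random choices independent. The $i$th coordinate is uniform on $\Gamma$ with probability $1/n_0$, and is otherwise a random member of the $i$th pair. An $N(0,\delta_0^2)$ variable is then added to it. Record all the triples $(\frac12h_\delta(\cdot\,;y),\delta,\vartheta)$.

*Step 2: selection of a score.* Accept a recorded triple $(h,\delta,\vartheta)$ if the average of $d_h(Z_i-\vartheta(X_i))$ over the second part is at least $\ell^5\lambda$. Keep the pair $(h,\delta)$ of an accepted triple with the smallest $\delta$. If no triple is accepted, set $\hat\theta=0$ and stop.

*Step 3: fit.* For a cell $I$, let

$$\hat d_I(c,\vartheta)=\frac1{n'|I|}\sum_i\mathbb I_{\{X_i\in I\}}\,d_{ch}(Z_i-\vartheta(X_i)),$$

where the sum is over the third part. Define $\hat a_I$ in the same way from $a_{ch}$. The estimator $\hat\theta$ is the second component of a maximizer of

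$$(c,\vartheta)\longmapsto\min_{I,I'}\big\{\hat d_I(c,\vartheta)+\hat a_I(c,\vartheta)-\hat a_{I'}(c,\vartheta)\big\}. \tag{2.4}$$

Here $|c|\le1$, and $\vartheta=\vartheta_0-t$ with $\vartheta_0\in V_j$, $\|\vartheta_0\|_\infty\le R$ and $|t|\le2n^3$.

**Main theorem.** *Consider model (1.1) under A1–A3, and let $1\le\tilde p\le\infty$. Suprema are over all $(\theta,\zeta,F)$ allowed by A2 and A3.*

*(a) For $0\le\tau\le1$, every estimator $\hat u$ satisfies*

$$\sup\mathrm E\|\hat u-\theta^{(m)}\|_{\tilde p}\gtrsim2^{jm}\,\varepsilon_{8Tn}(\mathcal F,\tau). \tag{2.5}$$

*(b) For $n^{-\alpha}\le\tau\le1$ and large $n$, the estimator $\hat\theta$ satisfies*

$$\sup\mathrm E\|\hat\theta^{(m)}-\theta^{(m)}\|_{\tilde p}\lesssim2^{jm}\sup\mathrm E\operatorname{osc}(\hat\theta-\theta)\lesssim2^{jm}\,\varepsilon_{n_0}(\mathcal F,\ell^6\tau). \tag{2.6}$$

*(c) Given up to $n$ classes satisfying A2, pool their records in Step 1. The resulting estimator satisfies (2.6) for all these classes simultaneously.*

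*The constants and the threshold for $n$ do not depend on $\mathcal F$, $j$ or $\tau$.*

For the next statement let $s>0$, $\beta=s+m$ and $\mathcal B=\{r:\|\ln r\|_{B^\beta_{\infty,\infty}}\le R\}$. Thus $r^{(m)}\in B^s_{\infty,\infty}$ for $r\in\mathcal B$.

**Corollary 2.1.** *Assume A1 and A2. Let $0<\varepsilon\le1$, let $n$ be large, and put $n_1=\lfloor n/\ell^{17}\rfloor$.*

*(a) If $n\,\omega_n(\mathcal F,\varepsilon)\le\varepsilon^{-1/\beta}$, then the minimax $L^{\tilde p}$ risks for $(\ln r)^{(m)}$ and for $r^{(m)}$ over $\mathcal B\times\mathcal F$ are $\gtrsim\varepsilon^{s/\beta}$.*

*(b) If $n_1\omega_{n_1}(\mathcal F_\varepsilon,\varepsilon)\ge\varepsilon^{-1/\beta}$, then some estimator of $(\ln r)^{(m)}$ has risk $\lesssim\varepsilon^{s/\beta}$ over $\mathcal B\times\mathcal F_{\varepsilon/2}$. On the laws of this class with $\mathrm EU^2=1$ and $\mathrm EU^4\le M$, some estimator of $r^{(m)}$ has risk $\lesssim\varepsilon^{s/\beta}+n^{-1/2}$.*

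**Remark 1.** Definition (1.4) involves neither the design nor the regression function. For a single law it is the Hellinger modulus of Le Cam and Birgé. For a convex class it is the modulus of the least favourable law, as in Huber's theory. In general it retains the part of the roughness of $F$ that $n$ observations can reveal.

**Remark 2.** Parts (a) and (c) also describe adaptation to the error law. Suppose that an accuracy $e(F)\in[\tau,1]$ is prescribed for each law. One estimator attains all these accuracies if and only if accuracy $2^{-i}$ is attainable on each of the $O(\ell)$ classes $\{F:e(F)\le2^{-i}\}$ separately. This holds up to constants and the logarithmic factors of the theorem.

**Remark 3.** Corollary 2.1(a) can be applied to $\mathcal F_\varepsilon$. Its two parts therefore match, up to logarithms in $n$ and a factor two in the perturbation, when the errors may be perturbed at the scale $\varepsilon$. For an unperturbed class the two conditions can differ. They agree in Theorem 3.1 below.

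## 3. Example study

Let $\mathcal U$ be the class of laws of $\xi$ that have a unimodal density bounded by $M$ and satisfy $\mathrm E|\xi|\le M$. For $1\le\gamma\le2$, let $\mathcal U_\gamma$ consist of the $F\in\mathcal U$ with

$$M^{-1}t^\gamma\le H^2(F,S_tF)\le Mt^\gamma\qquad(0<t\le1).$$

Uniform, semicircular and Gaussian errors $U$ have $\gamma=1$, $3/2$ and $2$, respectively. In this section A1 holds, $U$ is symmetric, $n$ is large, and $M$ is a sufficiently large constant, which may depend on $\gamma$.

**Theorem 3.1.** *The minimax $L^{\tilde p}$ risk for $(\ln r)^{(m)}$ over $\mathcal B\times\mathcal U_\gamma$ lies between constant multiples of $n^{-\rho}$ and $\ell^{38}n^{-\rho}$, where*

$$\rho=\min\Big\{\frac{s}{\gamma\beta+1},\ \frac{\gamma+1}{2\gamma-1}\cdot\frac{s}{2\beta+1}\Big\}.$$

The first entry is the exponent for a known law. The second entry is smaller exactly when $1+1/\beta<\gamma<2$.

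The next result compares known and unknown laws one law at a time. Let

$$e(F,N)=\inf\{\varepsilon\in(0,1]:N\omega(F,\varepsilon)\ge2^j\},\qquad n^*=\min\{n,\ n^{5/6}2^{j/2}\},$$

again with $\inf\emptyset=1$. Thus $e(F,N)=\varepsilon_N(\{F\},0)$ is the benchmark for $N$ observations and a known law.

**Theorem 3.2.** *Assume A3 with $\zeta=0$.*

*(a) One estimator of $\theta^{(m)}$ has $L^{\tilde p}$ risk $\lesssim2^{jm}e(F,n^*/\ell^{13})$ for all $\theta$ and all $F\in\mathcal U$.*

*(b) If $2^j\le n^{1/3}$, then for every estimator there are $\theta$ and $F\in\mathcal U$ at which its risk is $\gtrsim K\,2^{jm}e(F,Kn^*)$ for all $K\ge1$.*

So $n^*$ is the effective sample size, up to logarithms. For fixed $j$ it is of order $n^{5/6}$. In the related symmetric location problem, Compton and Valiant [19] showed that the benchmark for about $n^{9/10}$ observations is unattainable. Part (b) borrows their idea of a density with randomly placed steps.

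## 4. Proof of main theorem

A quantity is called *negligible* if it is $O(n^{-b})$ for every $b$, uniformly in the objects under consideration. Bernstein's inequality is used in the following form. If $V_1,\dots,V_{n'}$ are i.i.d. and $|V_i|\le L$, then with probability at least $1-2e^{-x}$,

$$\Big|\frac1{n'}\sum_iV_i-\mathrm EV_1\Big|\le\sqrt{2x\,\mathrm EV_1^2/n'}+2Lx/n'. \tag{4.1}$$

### 4.1. Auxiliary results

The first lemma replaces the tensorization of the Hellinger distance, which is not available for mixtures.

**Lemma 4.1.** *Let $P$ be the law of $(\xi_1,\dots,\xi_n)$ under a prior $\Pi$. Let $\mathbf t=(t_1,\dots,t_n)$ have i.i.d. symmetric coordinates with $|t_i|\le\varepsilon$. Then*

$$\mathrm EH^2(P,S_{\mathbf t}P)\le n\,\mathrm P(t_1\ne0)\,\mathrm E\,\omega(\bar F_{n-1},\varepsilon).$$

*Proof.* Condition on the $|t_i|$. For $\sigma\in\{-1,1\}^n$, let $\Phi(\sigma)$ be the square root of the density of $P$ translated by $(\sigma_i|t_i|/2)_i$. All densities are taken with respect to one dominating measure. Let $\sigma^i$ be $\sigma$ with its $i$th sign reversed. Enflo's inequality [23] states that, for uniform $\sigma$,

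$$\mathrm E\|\Phi(\sigma)-\Phi(-\sigma)\|_2^2\le\sum_i\mathrm E\|\Phi(\sigma)-\Phi(\sigma^i)\|_2^2.$$

Indeed, in the Walsh expansion the two sides are $4\sum_{|J|\text{ odd}}\|\hat\Phi(J)\|_2^2$ and $4\sum_J|J|\,\|\hat\Phi(J)\|_2^2$.

By translation invariance of $H$, the left side is the conditional mean of $H^2(P,S_{\mathbf t}P)$. The $i$th term on the right compares $P$ with its translate by $|t_i|$ in coordinate $i$ alone. Conditioning on the other coordinates shows that it equals $\mathrm EH^2(\bar F_{n-1},S_{|t_i|}\bar F_{n-1})$. □

For the next lemma suppose that $\varepsilon_{n_0}(\mathcal F,\ell^6\tau)<1$. Fix $\varepsilon\le2\varepsilon_{n_0}(\mathcal F,\ell^6\tau)$ in the set that defines this infimum. Then

$$\ell^6\tau\le\varepsilon\le1,\qquad\omega_{n_0}(\mathcal F_{\ell^6\tau},\varepsilon)\ge\ell^{10}\lambda. \tag{4.2}$$

In particular $2^j\le n$. Let $\mathcal D$ be the set of scales $2^k\delta_0\le\varepsilon$ with $k\ge0$. It has $O(\ell)$ elements.

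**Lemma 4.2.** *There are measurable functions $h_\delta:\mathbb R\times\mathbb R^{n_0}\to[-1,1]$, $\delta\in\mathcal D$, with $h_\delta(z;y)=0$ for $|z|>n^3$, that have the following property. For every $F\in\mathcal F_{2\tau}$ there is $\delta\in\mathcal D$ such that, if $y$ has i.i.d. coordinates with law $F*N(0,\delta_0^2)$, then*

$$\mathrm P\Big(\int d_{h_\delta(\cdot;y)}\,dF\ge\ell^6\lambda\Big)\ge\frac1n. \tag{4.3}$$

*Proof.* For a family $\mathbf h=(h_\delta)$ bounded by one, put

$$L(\mathbf h,F)=\sum_{\delta\in\mathcal D}\mathrm E\big[Wh_\delta(\xi+\delta W;y)-h_\delta^2(\xi+\delta W;y)\big],$$

where $\xi\sim F$, $W$ and $y$ are independent.

Take a finitely supported prior on $\mathcal F_{2\tau}$. Let $p_\delta$ be the conditional density of $\xi+\delta W$ given $y$, and let $J_\delta=\delta^2\int(p_\delta')^2/p_\delta$. Truncating the normal law at $\ell$ standard deviations shows that $F*N(0,\delta_0^2)$ is at negligible $L^1$ distance from $\mathcal F_{\ell^6\tau}$. By (4.2) and Lemma 1.2(iii),

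$$\mathrm E\,\omega(p_{\delta_0},\varepsilon)\ge\ell^{10}\lambda/2.$$

Since $\|(\sqrt{p_\delta})'\|_2^2=J_\delta/(4\delta^2)$, one has $H^2(p_\delta,S_tp_\delta)\le t^2J_\delta/(4\delta^2)$. Averaging over $t\sim N(0,3\delta^2)$ and using convexity gives $H^2(p_\delta,p_{2\delta})\le J_\delta$. The largest scale in $\mathcal D$ exceeds $\varepsilon/2$, so the triangle inequality yields

$$\sqrt{\omega(p_{\delta_0},\varepsilon)}\le2\sum_{\delta\in\mathcal D}\sqrt{J_\delta}.$$

Consequently $\sum_\delta\mathrm EJ_\delta\gtrsim\ell^9\lambda$.

The variable $\bar W=\mathrm E[W\mid y,\xi+\delta W]$ equals $-\delta p_\delta'/p_\delta$ evaluated at $\xi+\delta W$. Hence $\mathrm E\bar W^2=\mathrm EJ_\delta$. Choose $h_\delta=\ell^{-1}\bar W\,\mathbb I_{\{|\bar W|\le\ell\}}$. The prior mean of the corresponding term of $L$ is

$$(\ell^{-1}-\ell^{-2})\,\mathrm E\big[\bar W^2\mathbb I_{\{|\bar W|\le\ell\}}\big].$$

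Jensen's inequality gives $\mathrm Ee^{\bar W^2/4}\le\sqrt2$, so the truncation has a negligible effect. Thus every prior admits a family $\mathbf h$ whose mean payoff is $\gtrsim\ell^8\lambda$.

Fan's minimax theorem [24] allows the maximum and the infimum to be exchanged for a payoff that is concave and upper semicontinuous on a compact convex set and affine in its other argument. Here the families $\mathbf h$ form a weak-star compact convex subset of a product of $L^\infty$ spaces. Each term of $L$ has the form $\int(hk_1-h^2k_2)$, with integrable $k_1,k_2$ and $k_2\ge0$. It is concave and weak-star upper semicontinuous, because $-\int h^2k_2=\inf_u\int(u^2-2uh)k_2$. Hence one family satisfies $L(\mathbf h,F)\gtrsim\ell^8\lambda$ for all $F\in\mathcal F_{2\tau}$.

Setting $h_\delta=0$ for $|z|>n^3$ changes each term by $O(n^{-3/2})=o(\lambda)$, by A2. For each $F$, some term is then at least $2\ell^6\lambda$. Since $d_h\le1$, the probability in (4.3) is at least $\ell^6\lambda\ge1/n$. □

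The success probability in (4.3) is too small to be raised by splitting the sample. The next lemma raises it by resampling. It is a reverse hypercontractive inequality in the spirit of Mossel et al. [25].

**Lemma 4.3.** *Let $\mu$ be a law on a finite set $\Gamma$, let $k\ge2$, and let $u:\Gamma^k\to[0,1]$. Draw $x_i,x_i'$, $i\le k$, independently from $\mu$. Independently for each $i$, let $\tilde x_i$ be uniform on $\Gamma$ with probability $1/k$, and otherwise equal to $x_i$ or $x_i'$ with equal probabilities. Put $\Lambda=\ln(1+k|\Gamma|)$. Then*

$$\mathrm E\ln\mathrm E[u(\tilde x)\mid x,x']\ge-2+6\Lambda\ln\mathrm Eu(x).$$

*Proof.* First let $u\ge0$ be a nonzero function of one coordinate, and let $\mathsf Ru$ denote the conditional expectation in the statement. Put $v=\ln(u+\max u/(k|\Gamma|))$. Then $\max v-\min v\le\Lambda$, and

$$\mathsf Ru\ge(1-1/k)\,\frac{e^{v(x)}+e^{v(x')}}2.$$

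For $|w|\le\Lambda$ one has $\ln\cosh(w/2)\ge w^2/(8+4|w|)\ge w^2/(12\Lambda)$. With $p=1/(6\Lambda)$, it follows that

$$\mathrm E\ln\frac{e^{v(x)}+e^{v(x')}}2\ge\mathrm Ev+p\operatorname{Var}v\ge\frac1p\ln\mathrm Ee^{pv}.$$

The last step uses $e^w\le1+w+w^2$ for $|w|\le1$. Therefore

$$\mathrm E\ln\mathsf Ru\ge\ln(1-1/k)+\ln\|u\|_{L^p(\mu)}.$$

For $k$ coordinates, apply this inequality in the first coordinate to $\mathsf R_2\cdots\mathsf R_ku$. Since $p<1$, the functional $\|\cdot\|_{L^p}$ is concave on nonnegative functions, so

$$\|\mathsf R_2\cdots\mathsf R_ku\|_{L^p(x_1)}\ge\mathsf R_2\cdots\mathsf R_k\|u\|_{L^p(x_1)}.$$

Repeating the argument in the other coordinates gives the lower bound $k\ln(1-1/k)+p^{-1}\ln\mathrm Eu^p$. Finally, $k\ln(1-1/k)\ge-2$ and $u^p\ge u$. □

Fix a law $F$ and a pair $(h,\delta)$. For $|c|\le1$, let $A_c(t)$, $B_c(t)$ and $D_c(t)$ be the expectations of $a_{ch}$, $b_{ch}$ and $d_{ch}$ at $\xi+t$. Thus $D_c=\delta A_c'-B_c$. Put

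$$D^*=\sup_{|c|\le1,\ t\in\mathbb R}D_c(t).$$

**Lemma 4.4.** *Suppose that $D^*\ge1/n$, and let $Q=2D^*-D_c(t)$. For $|u|\le\delta\ell^{-4}$,*

$$B_c(t+u)\lesssim Q,\qquad|A_c(t+u)-A_c(t)|+|D_c(t+u)-D_c(t)|\lesssim Q/\ell.$$

*Proof.* Note that $Q\ge1/n$. The inequality $D_{c/2}(t)\le D^*$ reads $\frac12D_c(t)+\frac14B_c(t)\le D^*$, so $B_c(t)\le2Q$. Splitting the expectation at $|W|=\ell$ shows that $\delta|B_c'|$ is at most $\ell B_c$ plus a negligible term. By Gronwall's inequality, on the interval $J=[t-\delta/\ell,t+\delta/\ell]$,

$$B_c\lesssim Q,\qquad\delta|B_c'|\lesssim\ell Q.$$

From $D_{\pm c}\le D^*$ one gets $\delta|A_c'|\le D^*+B_c\lesssim Q$ on $J$.

The $k$th Hermite polynomial has $L^2$ norm $\sqrt{k!}$, so $\delta^k|A_c^{(k)}|\le\sqrt{k!}$. Let $\pi$ be the Taylor polynomial of $\delta A_c'$ of degree $\ell$ at $t$. On $J$, both $|\delta A_c'-\pi|$ and $\delta|\delta A_c''-\pi'|$ are at most $\sqrt{(\ell+2)!}\,\ell^{-\ell}/\ell!$, which is negligible. Markov's inequality for polynomials gives $\sup_J|\pi'|\le\ell^2(\ell/\delta)\sup_J|\pi|$. Hence $\delta^2|A_c''|\lesssim\ell^3Q$ on $J$. Integrating these derivative bounds over a distance $\delta\ell^{-4}$ proves the lemma. □

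**Lemma 4.5.** *Suppose that $D^*>0$. Let $\Delta\in V_j$, and write $\langle G\rangle_I=|I|^{-1}\int_IG(\Delta(x))\,dx$. Suppose that, for all cells $I,I'$,*

$$\langle D_c\rangle_I\ge(1-\kappa)D^*,\qquad|\langle A_c\rangle_I-\langle A_c\rangle_{I'}|\le\kappa D^*.$$

*If $\kappa$ is smaller than a constant depending only on $\phi$, then $\operatorname{osc}\Delta\le4\kappa\delta$.*

*Proof.* Let $K=\Delta([0,1])$ and $K_I=\Delta(I)$. The function $D^*-D_c$ is nonnegative. A change of variables and Lemma 1.1(i) give

$$\int_{K_I}(D^*-D_c)\le\int_I(D^*-D_c)(\Delta(x))\,|\Delta'(x)|\,dx\lesssim\kappa D^*|K_I|.$$

The intervals $K_I$ cover $K$, and a minimal subcover covers each point at most twice. So $\int_K(D^*-D_c)\le D^*|K|/4$ for small $\kappa$. Since $\delta A_c'\ge D_c$, it follows that for $t<t'$ in $K$,

$$\delta\big(A_c(t')-A_c(t)\big)\ge D^*\big(t'-t-|K|/4\big).$$

Let $I$ contain a minimizer of $\Delta$, and let $I'$ contain a maximizer. By (1.3), $t'-t\ge|K|/2$ for all $t\in K_I$ and $t'\in K_{I'}$. Averaging over these two cells gives $\delta\kappa D^*\ge D^*|K|/4$. □

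### 4.2. Proof of main theorem

**Proof of (a).** For $0\le k<\lfloor2^j/(2T)\rfloor$, let

$$\psi_k(x)=\frac{\phi(2^jx-2Tk)-\phi(2^jx-2Tk-T)}{\|\phi\|_\infty}.$$

These functions are bounded by one and are supported on nonoverlapping intervals of length $2T2^{-j}$. Each $\psi_k(X)$ has a symmetric law, and $\|\psi_k^{(m)}\|_1\sim2^{jm-j}$. It suffices to treat $\tilde p=1$.

■ *The case $\varepsilon_{8Tn}(\mathcal F,\tau)=\tau$.* The choices $\theta=\zeta=0$ and $\theta=-\zeta=\tau\sum_k\psi_k$ give the same law of the data. Their targets differ by a constant multiple of $2^{jm}\tau$ in $L^1$.

■ *The remaining case.* Choose $\varepsilon\ge\tau$ with $\frac12\varepsilon_{8Tn}\le\varepsilon<\varepsilon_{8Tn}$. By (2.1) and Lemma 1.2(ii), some prior on $\mathcal F_\tau$ satisfies

$$n\,\mathrm E\,\omega(\bar F_{n-1},\varepsilon)<2^j/(8T).$$

Let $\theta_\sigma=\varepsilon\sum_k\sigma_k\psi_k$ with $\sigma_k\in\{0,1\}$. First take $\zeta=0$ and draw the error law from this prior. Suppose that $\sigma$ and $\sigma'$ differ only in coordinate $k$. Lemma 4.1, with $t_i=\varepsilon\psi_k(X_i)$, bounds the squared Hellinger distance between the two laws of the data by $1/4$. Their total variation distance is therefore at most $1/2$.

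It remains to realize these laws within A2 and A3. Write the law drawn from the prior as $F*G$. Use $F$ as the error law, and let $\zeta$ take independent values with law $G$ on $10n^2$ equal intervals. Except on an event of probability at most $1/20$, the design points fall in different intervals. Given such a design, the responses have the same law as before. Neighbouring hypotheses are thus within total variation distance $3/5$. Assouad's lemma [26] bounds the maximal $L^1$ risk from below by a constant multiple of $\varepsilon\sum_k\|\psi_k^{(m)}\|_1\sim2^{jm}\varepsilon$.

**Proof of (b) and (c).** The first inequality in (2.6) is Lemma 1.1(i). One always has $\operatorname{osc}(\hat\theta-\theta)\le4R$, so we may assume (4.2) for the class under consideration. Since $\varepsilon\ge n^{-\alpha}$, it suffices to prove that $\operatorname{osc}(\hat\theta-\theta)\le\varepsilon$ outside an event of negligible probability. The argument allows the records of up to $n$ classes to be present.

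■ *Step 1 records a good score.* Let $\vartheta\in\mathcal N$ be within $\tau$ of $\theta$. Its residuals are i.i.d. with a law $F'\in\mathcal F_{2\tau}$. Let $\delta$ be the scale that Lemma 4.2 gives for $F'$. Let $u(x)$ be the probability of the event in (4.3), for $F'$, when $y$ equals $x$ plus independent $N(0,\delta_0^2)$ coordinates.

Comparing the two normal laws gives $|u(x)-u(x')|\le\|x-x'\|_1/\delta_0$. Together with A2, this shows that rounding to $\Gamma$ changes $\mathrm Eu$ by $O(n^{-2})$. So $\mathrm Eu\ge1/(2n)$ for the rounded residuals.

Since $\ln|\Gamma|\lesssim\ell$, Lemma 4.3 gives

$$\mathrm E\big[-\ln\mathrm E[u(\tilde x)\mid x,x']\big]\le C\ell^2.$$

By Markov's inequality, with probability at least $1/2$ a batch gives each generated vector a success probability of at least $e^{-2C\ell^2}$. There are $\ell^2$ independent batches, with at least $e^{\ell^3}$ vectors each. Outside an event of negligible probability, the record therefore contains a triple $(h^\circ/2,\delta,\vartheta)$ with

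$$\delta\le\varepsilon,\qquad\mathrm E\,d_{h^\circ}(Z-\vartheta(X))\ge\ell^6\lambda. \tag{4.4}$$

■ *Step 2 selects a good score.* Condition on Step 1. For a recorded triple $(h,\delta,\vartheta)$, let a bar denote expectation at $Z-\vartheta(X)$. The logarithm of the number of triples is $O(2^j\ell+\ell^3)$. Apply (4.1) with $x=C2^j\ell^3$, and use (2.3). Outside an event of negligible probability, every average in Step 2 is within

$$\tfrac14\bar b_h+C\ell^3\lambda$$

of its mean $\bar d_h$.

For $h=h^\circ/2$ one has

$$\bar d_h-\tfrac14\bar b_h=\tfrac12\bar d_{h^\circ}+\tfrac3{16}\bar b_{h^\circ}\ge\tfrac12\ell^6\lambda.$$

So the triple in (4.4) is accepted, and the selected scale is at most $\varepsilon$. Conversely, every accepted triple satisfies

$$\bar d_{3h/4}=\tfrac34\big(\bar d_h+\tfrac14\bar b_h\big)\ge\ell^4\lambda.$$

The left side is an average of values of $D_{3/4}$, whether or not $\vartheta$ is close to $\theta$. Thus the selected pair satisfies, under the true law $F$,

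$$\ell^4\tau\le\delta\le\varepsilon,\qquad D^*\ge\ell^4\lambda. \tag{4.5}$$

■ *Uniform deviations in Step 3.* Condition on the first two steps. On a cell $I$, the pairs $(c,\vartheta|_I)$ range over a set of dimension at most $T+1$ and radius $O(n^3)$. The functions in (2.2) are Lipschitz in $(c,z)$ with constant $O(n^\alpha)$. A net of polynomial cardinality therefore reduces uniform bounds to a union bound, with an error $o(\lambda)$.

Apply (4.1) with $x=\ell^2$ and $L=2/|I|$, and use (2.3). Outside an event of negligible probability, simultaneously for all $I$, $c$ and $\vartheta$,

$$|\hat d_I-\mathrm E\hat d_I|+|\hat a_I-\mathrm E\hat a_I|\le\frac1{\ell|I|}\int_IB_c(\Delta+\zeta)\,dx+C\ell^3\lambda,$$

where $\Delta=\theta-\vartheta$. By (4.5), $|\zeta|\le\delta\ell^{-4}$ and $\ell^3\lambda\le D^*/\ell$. Lemma 4.4 now gives

$$|\hat d_I-\langle D_c\rangle_I|+|\hat a_I-\langle A_c\rangle_I|\le\frac C\ell\big(2D^*-\langle D_c\rangle_I\big). \tag{4.6}$$

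■ *Accuracy of the fit.* The function $h$ vanishes outside $[-n^3,n^3]$. By A2 and (2.3), $D_c(t)=O(n^{-3/2})=o(D^*)$ for $|t|>2n^3$. So $D^*$ is attained at some $(c_0,t_0)$ with $|t_0|\le2n^3$. The pair $(c_0,\theta-t_0)$ is admissible in (2.4) and has $\Delta\equiv t_0$. By (4.6), its criterion is at least $(1-C/\ell)D^*$. The maximizer $(\hat c,\hat\theta)$ does at least as well.

Taking $I'=I$ in (2.4) shows that $\hat d_I\ge(1-C/\ell)D^*$ at the maximizer, for every cell. By (4.6),

$$D^*-\langle D_{\hat c}\rangle_I\lesssim D^*/\ell.$$

The right side of (4.6) is then $O(D^*/\ell)$, and $\hat d_I\le(1+C/\ell)D^*$. Returning to (2.4) with arbitrary $I$ and $I'$ gives

$$|\langle A_{\hat c}\rangle_I-\langle A_{\hat c}\rangle_{I'}|\lesssim D^*/\ell.$$

Lemma 4.5 yields $\operatorname{osc}(\hat\theta-\theta)\le C\delta/\ell\le\varepsilon$. □

### 4.3. Proof of Corollary 2.1

**Proof of (a).** Choose $j$ with $8T\varepsilon^{-1/\beta}<2^j\le16T\varepsilon^{-1/\beta}$. Repeat the proof of (2.5) with $\zeta=0$, a prior on $\mathcal F$, and amplitude $c\varepsilon$. For a small constant $c$, all the functions $e^{\theta_\sigma}$ lie in $\mathcal B$. The resulting bound for $(\ln r)^{(m)}$ is $2^{jm}\varepsilon\sim\varepsilon^{s/\beta}$. The same bound holds for $r^{(m)}$, because Poincaré's inequality gives

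$$\|(e^{c\varepsilon\psi_k})^{(m)}\|_1\gtrsim2^{jm}\|e^{c\varepsilon\psi_k}-1\|_1\gtrsim2^{jm-j}\varepsilon.$$

**Proof of (b).** The hypothesis forces $\varepsilon\ge(2n)^{-\beta}$. Put $\tau=\varepsilon/(2\ell^6)$. By Lemma 1.1(ii), A3 holds, with a larger $R$, for some $j$ with $2^j\lesssim\ell^6\varepsilon^{-1/\beta}$. Since $n_0\ge\ell^7n_1$ and $(\mathcal F_{\varepsilon/2})_{\varepsilon/2}\subset\mathcal F_\varepsilon$, one has $\varepsilon_{n_0}(\mathcal F_{\varepsilon/2},\ell^6\tau)\le\varepsilon$. The main theorem gives $\mathrm E\operatorname{osc}(\hat\theta-\ln r)\lesssim\varepsilon$.

Let $\hat u$ minimize $\operatorname{osc}(\hat\theta-u)$ over the Besov ball. Then $\mathrm E\operatorname{osc}(\hat u-\ln r)\lesssim\varepsilon$. Lemma 1.1(ii) and Jensen's inequality give the bound for $\hat u^{(m)}$.

Under the moment conditions, $\hat\kappa=n^{-1}\sum_i(Y_i-g(X_i))^2$ estimates $\int r$ with mean absolute error $O(n^{-1/2})$. The functions $e^{\hat u}/\int e^{\hat u}$ and $r/\int r$ have bounded Besov norms and differ by $O(\operatorname{osc}(\hat u-\ln r))$. By Lemma 1.1(ii), the $m$th derivative of $\hat\kappa e^{\hat u}/\int e^{\hat u}$ has the stated risk. □

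### 4.4. Proofs for Section 3

Define

$$H_k^2(P,Q)=\sup\sum_{i\le k}\big(\sqrt{P(I_i)}-\sqrt{Q(I_i)}\big)^2,$$

where the supremum is over $k$ disjoint intervals. Then $H_k$ is a translation invariant metric, $H_k\le H$, and $H_k^2\le kH_1^2$.

**Lemma 4.6.** *(i) Let $N\le n$. Under any prior, with probability at least $1/2$, for all $k$ and all $t>0$,*

$$\sqrt{\omega(\bar F_N,t)}\ge H_k(F,S_tF)-C\sqrt{k\ell/N}.$$

*(ii) Let $F\in\mathcal U$, $0<t\le2$ and $\mu=H^2(F,S_tF)\ge1/n$. Then $H_k^2(F,S_{3t}F)\ge\mu/16$ for some $k\lesssim\ell+t/\mu$.*

*(iii) In the setting of (ii), for each integer $q\ge1$, either $H_{3\ell+q}^2(F,S_{3t}F)\ge\mu/16$ or $H^2(F,S_{qt}F)\ge q\mu/16$.*

*Proof.* (i) Let $\hat F_N$ be the empirical law. The Vapnik–Chervonenkis relative deviation inequality for intervals [27, Section 5.1] gives $\mathrm EH_1^2(F,\hat F_N)\lesssim\ell/N$. A posterior draw $F'$ satisfies the same bound. By convexity,

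$$\mathrm EH_1^2(F,\bar F_N)\le\mathrm EH_1^2(F,F')\lesssim\ell/N.$$

Markov's inequality and the triangle inequality prove (i).

(ii) Let $v$ be the square root of the density, with its mode at zero. Then $\mu=\sum_\pm\int(v(z)-v(z\pm t))_+^2dz$. After a reflection if necessary, there is a sign $\sigma$ with

$$\int_0^\infty(v(z)-v(z+\sigma t))_+^2\,dz\ge\mu/4. \tag{4.7}$$

The interval $(0,t2^{-3\ell}]$ contributes at most $2Mn^{-2}\le\mu/16$. Cut the rest of the half-line into the intervals $(t2^{-i-1},t2^{-i}]$, $0\le i<3\ell$, and $(it,(i+1)t]$, $i\ge1$. If $\sigma=-1$, intervals of the second kind contribute nothing and are discarded.

To each interval $I=(x,x+|I|]$ attach $I'=(x-|I|/2,x]$. The intervals $I'$ are disjoint, and $v\ge v(x)$ on $I'$. Put $v_*=v(x+2t)$ if $\sigma=1$, and $v_*=v(-t)$ if $\sigma=-1$. By unimodality, $v(z+\sigma t)\ge v_*$ for $z\in I$ wherever the integrand is positive, and $v\le v_*$ on $I'+3\sigma t$. So the contribution of $I$ to (4.7) is at most

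$$|I|\,(v(x)-v_*)_+^2\le2\big(\sqrt{F(I')}-\sqrt{F(I'+3\sigma t)}\big)^2. \tag{4.8}$$

The drops $v(it)-v((i+2)t)$ sum to at most $2\sqrt M$. Intervals of the second kind whose drop is at most $\mu/(32t\sqrt M)$ therefore contribute at most $\mu/16$ in total. At most $64Mt/\mu$ intervals of the second kind remain. Together with those of the first kind they contribute at least $\mu/8$, and (4.8) proves (ii).

(iii) If the part of (4.7) beyond $qt$ is at most $\mu/16$, discard it and apply (4.8) to the remaining intervals. Otherwise $\sigma=1$. For $z>0$, write $v(z)-v(z+qt)$ as a sum of $q$ nonnegative increments. Its square is at least the sum of their squares, so

$$H^2(F,S_{qt}F)\ge q\int_{qt}^\infty(v(z)-v(z+t))^2dz\ge q\mu/16.\qquad\square$$

The lower bounds use the following laws. Let $\sqrt{p_0}$ equal one on $[-1,2]$, vanish outside $[-2,3]$, and be linear in between. For a law $\nu$ on $[0,1]$ that is symmetric about $1/2$, let $F_\nu$ have density

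$$\kappa\,p_0(z)\big(1+\nu([z,\infty))\big).$$

The normalizing constant $\kappa$ does not depend on $\nu$, because $\nu$ has mean $1/2$. Each $F_\nu$ belongs to $\mathcal U$. For $0<t\le1$,

$$H^2(F_\nu,S_tF_\nu)\sim\int\nu([z,z+t))^2dz=\iint(t-|x-y|)_+\,\nu(dx)\,\nu(dy). \tag{4.9}$$

Indeed, the density is bounded above and below on $[-1,2]$, the factor $p_0$ contributes $O(t^2)$, and the integral in (4.9) is at least $t^2/2$.

**Lemma 4.7.** *Let $J_1,\dots,J_k\subset(0,1/2)$ be disjoint intervals of length $\lesssim w$. Let $\nu_i$ be laws with $S_u\nu_i(J_i)=1$ for $0\le u\le w$. Let $\mathcal S$ consist of the laws $F_\nu$, where $\nu$ is the symmetrization about $1/2$ of $k^{-1}\sum_iS_{u_i}\nu_i$ and $u_i\in[0,w]$. If $nw\lesssim k^2$, then*

$$\omega_n(\mathcal S,\varepsilon)\lesssim\varepsilon^2/(kw).$$

*Proof.* Let the $u_i$ be independent and uniform. By Lemma 1.2(iii), this prior can be approximated by finitely supported ones. Let $\pi_i$ be the posterior density of $u_i$. The posterior mean of $\nu$ is the symmetrization of $k^{-1}\sum_i\pi_i*\nu_i$, whose terms have disjoint supports. By Young's inequality, the Fisher information of $\bar F_n$ is

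$$\lesssim1+k^{-2}\sum_i\|\pi_i\|_2^2.$$

Revealing the other shifts can only increase $\mathrm E\|\pi_i\|_2^2$, so condition on them. Let $L_u$ be the density of the sample when $u_i=u$. For independent uniform $u,u'$, Jensen's inequality gives

$$\mathrm E\|\pi_i\|_2^2=\frac1w\int\frac{\mathrm E_uL_u^2}{\mathrm E_{u'}L_{u'}}\le\frac1w\,\mathrm E_{u,u'}\int\frac{L_u^2}{L_{u'}}.$$

Changing $u_i$ changes the density of one observation by $O(1/k)$, on a set of length $O(w)$ where it is bounded below. The last integral is therefore at most $(1+Cw/k^2)^n\lesssim1$. So the mean Fisher information is $\lesssim1/(kw)$. Finally, $\omega(\bar F_n,\varepsilon)$ is at most $\varepsilon^2/4$ times the Fisher information. □

**Proof of Theorem 3.1.** Put

$$\Omega(\varepsilon)=\min\{\varepsilon^\gamma,\ \varepsilon^2n^{(2-\gamma)/(2\gamma-1)}\}.$$

The solution $\varepsilon_*$ of $n\Omega(\varepsilon)=\varepsilon^{-1/\beta}$ satisfies $\varepsilon_*^{s/\beta}=n^{-\rho}$.

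■ *Lower bound.* Lemma 1.2(ii) gives $\omega_n(\mathcal U_\gamma,\varepsilon)\lesssim\varepsilon^\gamma$. This suffices for $\gamma\in\{1,2\}$, where the first entry of $\rho$ is the minimum.

For $1<\gamma<2$, take the Cantor measure on $[1/8,1/4]$ with two branches of ratio $q=2^{-1/(\gamma-1)}$. Choose a generation $L$ with $q^L\sim n^{-1/(2\gamma-1)}$, and let the $\nu_i$ be the $k=2^L$ normalized pieces of that generation. Let $w\sim q^L$ be less than half of the smallest gap between the pieces. Then $k\sim w^{1-\gamma}$ and $nw\sim k^2$.

The shifts in Lemma 4.7 preserve distances within a piece, and change distances between pieces by a factor of at most two. Hence $\nu([x-t,x+t])\sim t^{\gamma-1}$ for $x$ in the support of $\nu$ and $t\le1$. By (4.9), $\mathcal S\subset\mathcal U_\gamma$. Since $1/(kw)\sim n^{(2-\gamma)/(2\gamma-1)}$, Lemma 4.7 gives $\omega_n(\mathcal U_\gamma,\varepsilon)\lesssim\Omega(\varepsilon)$. Apply Corollary 2.1(a) with $\varepsilon=c\varepsilon_*$ for a small constant $c$.

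■ *Upper bound.* Let $\varepsilon=\ell^{38}\varepsilon_*$ and $t=\ell\varepsilon+(\ell^3/n_1)^{1/(2\gamma-1)}$. For $F'=F*G\in(\mathcal U_\gamma)_\varepsilon$, convexity gives $H^2(F,F')\le M\varepsilon^\gamma=o(t^\gamma)$. By Lemma 4.6(ii),

$$H_k^2(F',S_{3t}F')\gtrsim t^\gamma\quad\text{for some }k\lesssim\ell t^{1-\gamma}.$$

The choice of $t$ makes $k\ell/n_1=o(t^\gamma)$. Lemmas 4.6(i) and 1.2(i) then give

$$\omega_{n_1}\big((\mathcal U_\gamma)_\varepsilon,\varepsilon\big)\gtrsim\varepsilon^2t^{\gamma-2}\gtrsim\ell^{-20}\Omega(\varepsilon).$$

Since $\Omega(\varepsilon)\ge\ell^{38}\Omega(\varepsilon_*)$ and $n_1\sim n\ell^{-17}$, Corollary 2.1(b) applies. □

**Proof of Theorem 3.2.**

■ *Part (a).* Put $N=n_0$ and $\eta=\ell^{13}2^j/n^*$. Then $\eta\ge\ell^3N^{-5/6}$. For $i\ge0$ let

$$\mathcal F^{(i)}=\{F\in\mathcal U:\omega(F,2^{-i})\ge\eta\}.$$

Since $\omega(F,t)\le2Mt$, this class is empty unless $2^{-i}\ge\eta/(2M)$. So there are $O(\ell)$ nonempty classes. We claim that

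$$\omega_N(\mathcal F^{(i)},2^{-i})\gtrsim\ell^{-2}\min\{\eta,\ \eta^2N^{2/3}\}. \tag{4.10}$$

Fix a prior and work on the event of Lemma 4.6(i). By continuity, there is $t\le2^{-i}$, depending on $F$, with $H^2(F,S_tF)=\eta$.

The moment bound gives $H_1(F,S_{9M}F)\gtrsim1$. Hence $\omega(\bar F_N,9M)\gtrsim1$, and Lemma 1.2(i) gives $\omega(\bar F_N,t)\gtrsim t^2$. This is enough when $t\ge\eta N^{1/3}$.

Suppose instead that $t<\eta N^{1/3}$. Apply Lemma 4.6(iii) with $q=\lceil\ell^2/(\eta N^{2/3})\rceil$. In the first alternative, $(3\ell+q)\ell/N=o(\eta)$, so $\omega(\bar F_N,3t)\gtrsim\eta$. In the second alternative, apply Lemma 4.6(ii) at the shift $qt\le2$. It needs $k\lesssim\ell+t/\eta\lesssim N^{1/3}$ intervals, and $k\ell/N=o(q\eta)$. So $\omega(\bar F_N,3qt)\gtrsim q\eta$. In both cases Lemma 1.2(i) gives $\omega(\bar F_N,t)\gtrsim\eta/q$. This proves (4.10).

By the choice of $\eta$, the right side of (4.10) is $\gtrsim\ell2^j/N$. Take $\tau=n^{-4}$. Convolution with a law on $[-\ell^6\tau,\ell^6\tau]$ moves a member of $\mathcal U$ by at most $2M\ell^6\tau$ in $L^1$. By Lemma 1.2(iii), this changes the modulus by $o(1/n)$. Therefore $\varepsilon_{n_0}(\mathcal F^{(i)},\ell^6\tau)\le2^{-i}$, and part (c) of the main theorem gives risk $\lesssim2^{jm-i}$ on all the classes at once.

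Each $F$ with $e(F,n^*/\ell^{13})<1$ lies in a class with $2^{-i}\le2e(F,n^*/\ell^{13})$. For the other laws the trivial risk bound $O(2^{jm})$ suffices.

■ *Part (b).* In Lemma 4.7 take $k=\lceil n^{1/3}\rceil$ and $w=1/(8k)$, and let $\nu_i$ be the point mass at $i/(4k)$. Then $\omega_{8Tn}(\mathcal S,\varepsilon)\lesssim\varepsilon^2$. By (2.5), every estimator has risk $\gtrsim2^{jm}\sqrt{2^j/n}$ at some $\theta$ and some $F\in\mathcal S$.

On the other hand, (4.9) gives $\omega(F,t)\gtrsim t/k$ for every $F\in\mathcal S$ and $t\le1$. Hence

$$K\,e(F,Kn^*)\lesssim k2^j/n^*\sim\sqrt{2^j/n}.\qquad\square$$

## 5. Conclusions

Under A1–A3, the minimax risk for derivatives of the log-variance is determined by the balance $n\,\omega_n(\mathcal F_\tau,\varepsilon)\approx2^j$. This holds for every class of error laws allowed by A2, when $\tau$ is at least a power of $1/n$, up to logarithmic factors in $n$ and $\tau$. The same balance describes simultaneous adaptation to many classes. For bounded unimodal densities it gives an explicit Besov exponent and the effective sample size $\min\{n,n^{5/6}2^{j/2}\}$.

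The estimator uses a minimax theorem and an exhaustive search, so it is not computationally efficient. The logarithmic factors have not been optimized. For a Besov ball and an arbitrary unperturbed class, the two conditions of Corollary 2.1 need not agree, and the minimax rate in that generality is not determined here.
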